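# On the limits of constructive extractability of optimal controls of polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selector theorems are used to turn the existence of optimal or viable controls into procedures that compute them. This paper determines what such a procedure needs for control-affine polynomial systems with rational data, bounded inputs and trajectories, a finite horizon and fixed endpoints. A control is extracted if it is approximated in $L^1$ by step functions to any prescribed error. We show that an oracle extracts an optimal control of every feasible problem if and only if it computes the second Turing jump $\emptyset''$. Thus even a solver for the halting problem is insufficient. For merely steering between the endpoints, the exact requirement is the halting problem. Each lower bound is attained by one fixed problem, which can be chosen either with a single input, or with several inputs and a unique solution. We also determine the oracles needed for trajectories, and show that the optimal values are exactly the left-computably enumerable reals.

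**Keywords:** Algorithms, computability, optimal control, selector

## 1 Introduction

Many control designs end with a choice from a set that is known to be non-empty, such as a set of optimal or of viable controls. Osinenko and Streif [1] asked when this choice can be carried out to any finite precision. They gave an extraction algorithm for set-valued functions (SVFs) that they call representable. It delivers optimal and viable controls whenever the relevant SVF has this property, and the approach has since been extended in [2]. This leaves open whether the controls of concrete, finitely described systems can always be extracted, by this method or by any other.

We answer this question for *polynomial problems*

$$
\min \int_0^1 \ell(x)\,dt \quad \text{s.t.}\quad \dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\quad u(t)\in[-1,1]^m,\quad x(0)=x^0,\quad x(1)=x^1. \tag{P}
$$

Here $\ell,f_0,\dots,f_m$ are polynomial with rational coefficients, and $x^0,x^1$ are rational points. We assume throughout that all trajectories from $x^0$ exist on $[0,1]$ and stay in one bounded set. A measurable control is *feasible* if it steers $x^0$ to $x^1$, and the problem is feasible if such a control exists. The classical existence result is the following.

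**Theorem 1 (Filippov [3]).** *Every feasible polynomial problem has an optimal control.*

There are good reasons to expect a constructive version. The data are a finite list of integers, and the response to a rational step control is computable. For one input, a theorem of Sussmann [4] even provides a feasible control that is analytic on an open dense set of times.

Our main result, Theorem 3, shows that no constructive version exists and determines exactly what is missing. Write $\emptyset'$ for the halting problem, and $\emptyset''$ for the halting problem of machines with oracle $\emptyset'$. The oracles that suffice for all feasible polynomial problems are precisely these (see Section 2 for the term "PA"):

| | trajectory | control |
|---|---|---|
| feasible | those that are PA | those that compute $\emptyset'$ |
| optimal | those that are PA over $\emptyset'$ | those that compute $\emptyset''$ |

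The difficulty of selection is usually attributed to non-uniqueness. However, the right column remains valid when the control is unique. The underlying mechanism is elementary.

**Example 1.** For $\eta\in[0,1]$, consider the relations $\eta\dot P=-Q$, $\eta\dot Q=P$ with $P(0)=\eta$, $Q(0)=0$. They have exactly one solution. It has $Q=\eta\sin(t/\eta)$ if $\eta>0$, and $Q=0$ if $\eta=0$. The state depends continuously on $\eta$. For $\eta>0$, however, a step function close to the velocity $\dot Q$ needs on the order of $1/\eta$ pieces. If $1/\eta$ is the running time of a machine, then any approximation of $\dot Q$ bounds this time.

The task is to make one polynomial system, with Lipschitz trajectories on $[0,1]$, enforce infinitely many prescribed values of $\eta$.

Non-computable maximizers, derivatives and solutions of differential equations go back to Specker [5], Myhill [6], and Pour-El and Richards [7]; see [8] for a recent account of the last topic. In those examples the data are computable functions into which a machine has been written. For polynomial vector fields, stability was recently shown to be undecidable [9, 10]. These results concern families of systems on an unbounded horizon. Asarin and Maler [11] reached the levels of the arithmetical hierarchy using Zeno trajectories of discontinuous systems. We are not aware of an earlier fixed problem (P) without an extractable optimal control, or of an exact classification.

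Several of our tools are borrowed. Lemma 2 adapts Richardson's passage from integer to real variables [12], [13, Ch. 9]. Compressing infinite time, and enforcing constraints by an integral of squares, are standard devices. The appendix uses alternating copies of a machine state, in the spirit of Branicky [14], and pulses like those in the universal differential equations of Rubel and Duffin [15, 16].

Section 2 fixes the notions. Section 3 introduces programs and realizes them by polynomial problems. The classification is proven in Section 4, and its consequences for control are discussed in Section 5. The single-input construction is given in the appendix. All proofs use classical logic.

## 2 Preliminaries

Controls that agree almost everywhere are identified. Step functions take values in $[-1,1]^m$, and are called rational if their values and breakpoints are. An *oracle* is a set of natural numbers, identified with a binary sequence. We write $\varphi_e^Y$ for the $e$-th machine with oracle $Y$, and $Y'=\{e:\varphi_e^Y(e)\text{ halts}\}$. A real number is *left-c.e.* if it is the limit of a computable non-decreasing sequence of rationals.

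**Definition 1 (Extractability).** An oracle *computes a control* $u$ if it computes a sequence of rational step functions $g_i$ with $\|u-g_i\|_{L^1}\le2^{-i}$. The control is *extractable* if no oracle is needed. An oracle *computes a trajectory* if it computes rational polygonal approximations with uniform error $2^{-i}$.

This is a weak requirement. Since controls are bounded, it amounts to approximation in measure. In particular, a control that is measurable in the sense of [1, Definition 1], with computable witnesses, is extractable.

An oracle is *PA over $Y$* if it computes a binary sequence $\zeta$ with $\zeta_e\ne\varphi_e^Y(e)$ whenever the latter halts. For $Y=\emptyset$, it is simply called *PA*.

The compact metric spaces used below have computable finite $\varepsilon$-nets. A closed subset of such a space is *$Y$-effective* if its complement is the union of a $Y$-enumerable family of basic open balls. It is *effective* if $Y=\emptyset$. We use the following standard results [17, 18, 19].

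**Fact 1.**

1. Emptiness of effective sets is semidecidable. Their images under computable maps are effective, uniformly. An effective singleton is computable. The minimum of a computable function on a non-empty effective set is left-c.e.
2. Every oracle that is PA over $Y$ computes a point of every non-empty $Y$-effective set.
3. (Low basis theorem.) Every non-empty $Y$-effective set has a point computable from some $X$ such that $Y'$ computes $X'$.

**Fact 2 (Davis, Putnam, Robinson, Matiyasevich [13]).** *Every computably enumerable subset of $\mathbb Z^d$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.*

Let $\mathcal K$ be the space of primitives $U(t)=\int_0^tu$ of controls, with the uniform metric. It is compact and has computable nets.

**Lemma 1.** *For a polynomial problem, the trajectory and the cost are computable functions of $U\in\mathcal K$. If an oracle $X$ computes $u$, then it computes $U$. If $X$ computes $U$, then $X'$ computes $u$.*

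**Proof:** Let $x,\tilde x$ correspond to $u,\tilde u$. The functions $f_i(x(\cdot))$ are uniformly bounded and uniformly Lipschitz. Integration by parts gives

$$\Big|\int_0^t(u_i-\tilde u_i)f_i(x)\Big|\le M\|U-\tilde U\|_\infty .$$

By Gronwall's inequality, $U\mapsto x$ is Lipschitz. It is computable on primitives of rational step controls, hence on $\mathcal K$. The second claim is clear.

For the third, let $u^j$ be obtained by averaging $u$ over dyadic intervals of length $2^{-j}$. These functions are computable from $U$. They are orthogonal projections of $u$ and converge to it in $L^2$, so

$$\|u-u^j\|_{L^2}^2=\lim_i\|u^i\|_{L^2}^2-\|u^j\|_{L^2}^2 .$$

The oracle $X'$ computes this monotone limit. It can therefore find $j$ for any prescribed error, and it remains to round the values of $u^j$. $\square$

## 3 Realizable programs

We first describe the behavior that a control system will be made to follow.

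**Definition 2 (Program).** A *program* consists of a number $\bar\gamma\in\{0,1\}$ and a Turing machine with a binary oracle $\xi$. While running, the machine may stop, announce rational *bounds* in $[0,1]$, and announce *events* $n=0,1,\dots$, each event at most once. Let $s_n(\xi)\in\{1,2,\dots,\infty\}$ be the step at which event $n$ is announced.

A *label* is a pair $(\xi,\gamma)$ with $\gamma\in[0,\bar\gamma]$ such that the machine never stops on $\xi$ and all its bounds are at most $\gamma$.

**Definition 3 (Realization).** A polynomial problem *realizes* a program if there are a computable sequence of rationals $\mu_n>0$ and a map from the feasible controls onto the labels with the following properties. If $u$ has the label $(\xi,\gamma)$, then

- **(R1)** the cost of $u$ is $\gamma$;
- **(R2)** every oracle that computes the trajectory of $u$ computes $\xi$;
- **(R3)** if $s_n(\xi)<\infty$, every step function $g$ with $\|u-g\|_{L^1}\le\mu_n$ has at least $\mu_ns_n(\xi)$ pieces.

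**Theorem 2.** *Every program is realized*

1. *by a polynomial problem in which each label belongs to exactly one feasible control;*
2. *by a polynomial problem with one input.*

Part 2 is proven in the appendix. Part 1 needs two lemmas. The first tests membership in an effective set along a single curve.

**Lemma 2.** *Let $A\subset[0,1]^4$ be effective. There are a polynomial vector field $\Phi$ over $\mathbb Q[\pi]$, a rational point $Z_0$, a polynomial $G$ over $\mathbb Q$ and a constant $M$ with the following properties. The solution of $d\hat Z/d\vartheta=\Phi(\hat Z)$, $\hat Z(0)=Z_0$, exists on $\mathbb R$ and satisfies $|\hat Z(\vartheta)-Z_0|\le M|\vartheta|$. For $\beta\in[0,1]^4$,*

$$\beta\in A\iff G(\hat Z(\vartheta),\beta)\ge0\ \text{ for all }\vartheta\in\mathbb R .$$

**Proof:** Consider the pairs $(q,b)\in\mathbb Z\times\mathbb Z^4$, $q\ge1$, for which the closed ball with center $b/q$ and radius $2/q$ misses $A$. They form an enumerable set. By Fact 2, it is the projection of the integer zeros $y=(q,b,\dots)\in\mathbb Z^l$ of an integer polynomial $D$. Put

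$$W(y,\beta)=4D(y)^2+|q\beta-b|^2-4 .$$

If $\beta\in A$, then $W\ge0$ on $\mathbb Z^l$. If $\beta\notin A$, take $q$ large and $b$ with $|q\beta-b|\le1$. This shows that $W\le-3$ at some point of $\mathbb Z^l$.

Choose a rational polynomial $H$ with $H(y)\ge|\nabla_yW(\tilde y,\beta)|$ whenever $\|\tilde y-y\|_\infty\le\frac12$ and $\beta\in[0,1]^4$. Define

$$\Gamma(y,\beta)=W(y,\beta)+1+H(y)^2\sum_i\sin^2\pi y_i,\qquad y\in\mathbb R^l .$$

Let $\delta$ be the Euclidean distance from $y$ to $\mathbb Z^l$. If $\beta\in A$, then $\Gamma\ge1-H\delta+4H^2\delta^2>0$. If $\beta\notin A$, then $\Gamma(\cdot,\beta)<0$ on a non-empty open set.

The curve $y_i(\vartheta)=\vartheta\sin(\vartheta^{2i-1})$, $i=1,\dots,l$, is dense in $\mathbb R^l$. To see this, fix a target and a tolerance, let $T$ be large, and put $J_0=[T,2T]$. Suppose the interval $J_{i-1}\subset J_0$ has length at least $cT^{3-2i}$, with $c>0$ independent of $T$. On it, the phase $\vartheta^{2i-1}$ increases by at least $cT$, so $y_i$ attains its target value. Since $y_i'=O(T^{2i-1})$, it stays within the tolerance on a subinterval $J_i$ of length at least $c'T^{1-2i}$. Any point of $J_l$ meets all the tolerances.

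Let $\hat Z$ consist of $\vartheta$ and of the sines and cosines of all $\vartheta^{2i-1}$ and $\pi y_i(\vartheta)$. It solves a polynomial differential equation over $\mathbb Q[\pi]$ with a rational initial value. All components but the first are bounded, which gives the growth estimate. Finally, $\Gamma(y(\vartheta),\beta)$ is a rational polynomial $G$ in $\hat Z(\vartheta)$ and $\beta$. $\square$

**Lemma 3.** *Consider finitely many relations*

$$R_i(\chi,\dot\chi):=a_i(\chi)\cdot\dot\chi+b_i(\chi)\ge0\quad\text{a.e. on }[0,1],$$

*with rational polynomials $a_i,b_i$ and a fixed rational $\chi(0)$. Suppose all Lipschitz solutions have a common Lipschitz bound and a common rational value $\chi(1)$. Then these solutions correspond bijectively to the feasible controls of a polynomial problem. Its state contains $\chi$, and its control contains $\dot\chi/L$ for an integer $L$.*

**Proof:** Let $L$ be an integer Lipschitz bound. Take the system with inputs $(u,v)$,

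$$\dot\chi=Lu,\qquad \dot e_i=R_i(\chi,Lu)-M(1+v_i),\qquad \dot z=\sum_ie_i^2, \tag{1}$$

where $e,z$ vanish at both ends. The positive integer $M$ is chosen to bound $|R_i|$ along all trajectories. The system is control-affine and triangular, so its trajectories are uniformly bounded.

We have $z(1)=0$ if and only if $R_i=M(1+v_i)$ a.e. for all $i$. This equation has a solution $v_i\in[-1,1]$ exactly when $R_i\ge0$, and the solution is unique. $\square$

An equality counts as two inequalities in Lemma 3.

**Proof of Theorem 2, part 1:**

*Step 1: time slots.* Put $\tau=t/(1-t)$. Divide $[0,1]$ into the slots $I_n=\{t:n\pi<\tau<(n+1)\pi\}$, $n\ge0$, and let $t_n\in I_n$ be the point where $\cos\tau=0$. Encode an oracle by the point $a(\xi)=\sum_{i\ge0}2\xi_i3^{-i-1}$ of the Cantor set. With $1/\infty=0$, define

$$A_n=\{(1/s_n(\xi),a(\xi),\gamma):(\xi,\gamma)\text{ is a label}\},\qquad A=\big(\{1\}\times[0,1]^3\big)\cup\bigcup_n\{t_n\}\times A_n .$$

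The labels form an effective set. The function $1/s_n(\xi)$ is computable, since $j$ steps of the machine determine it to within $1/j$. Hence the sets $A_n$ are uniformly effective. The sequence $t_n\uparrow1$ is computable, so $A$ is effective. Apply Lemma 2, and write $\Phi(Z,p)$ for the field with $\pi$ replaced by a variable $p$.

*Step 2: the relations.* We use locally Lipschitz unknowns $C,S$ on $[0,1)$, unknowns $p,a,\gamma$ on $(0,1)$, and unknowns $\nu,\eta,P,Q,Z$ on the union of the slots. Put $w=(1-t)S$ and $\beta=(\nu,\eta,a,\gamma)$. For a large integer $M$, impose

$$(1-t)^2\dot C=-S,\qquad (1-t)^2\dot S=C,\qquad C(0)=1,\quad S(0)=0, \tag{2}$$

$$\dot p=\dot a=\dot\gamma=0,\qquad (2-\tau)(p-2\tau)^2\le MC^2, \tag{3}$$

$$\dot\nu=\dot\eta=0,\qquad \eta\dot P=-Q,\qquad \eta\dot Q=P,\qquad w^2\dot Z=\Phi(Z,p), \tag{4}$$

$$(\nu-t)^2+(P-\eta)^2+Q^2+S^2|Z-Z_0|^2\le MC^2, \tag{5}$$

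$$\beta\in[0,1]^4,\qquad G(Z,\beta)\ge0 . \tag{6}$$

We claim that the solutions correspond bijectively to the labels.

By (2), $C=\cos\tau$ and $S=\sin\tau$. By (3), the functions $p,a,\gamma$ are constant, and evaluation at $\tau=\pi/2$ gives $p=\pi$. On $I_n$, the functions $\nu,\eta$ are constant. Evaluation of (5) at $t_n$ gives

$$\nu=t_n,\qquad P(t_n)=\eta,\qquad Q(t_n)=0,\qquad Z(t_n)=Z_0 .$$

The function $\vartheta=-\cot\tau$ maps $I_n$ onto $\mathbb R$, vanishes at $t_n$, and satisfies $\dot\vartheta=w^{-2}$. Thus (4) yields

$$Z=\hat Z(\vartheta),\qquad P=\eta\cos\frac{t-t_n}{\eta},\qquad Q=\eta\sin\frac{t-t_n}{\eta}, \tag{7}$$

with $P=Q=0$ if $\eta=0$.

By Lemma 2, condition (6) on $I_n$ is now equivalent to $(\eta,a,\gamma)\in A_n$. Since the encoding $a(\cdot)$ is injective, there is a unique label $(\xi,\gamma)$ with $a=a(\xi)$, and $\eta=1/s_n(\xi)$ on every $I_n$. Hence the label determines the solution.

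Conversely, these formulas define a solution for every label. Only the inequalities in (3) and (5) remain to be checked. They hold for large $M$, because on $I_n$

$$|P-\eta|,\ |Q|\le|t-t_n|\le\big|\tau-(n+\tfrac12)\pi\big|\le\tfrac\pi2|C|,\qquad |S\vartheta|=|C| .$$

*Step 3: removal of singularities.* For a large integer $k$, put

$$\chi=\big(t,\ (1-t)^2(C,S),\ t(1-t)(p,a,\gamma),\ w^k(\nu,\eta,P,Q,Z)\big).$$

We have $|w|\le1$ and $|w\dot w|\le2$. The functions $\nu,\eta,P,Q$ and their derivatives are bounded by $1$ on the slots. The functions $Z,\dot Z$ are $O(|w|^{-j})$ for a fixed $j$. Therefore, for $k\ge j+3$, the derivative of $\chi$ is bounded uniformly over slots and labels. The last block of $\chi$ tends to zero at the ends of the slots and as $t\to1$. So $\chi$ extends to a Lipschitz function on $[0,1]$, and its endpoint values are rational and independent of the label.

Now rewrite the relations in terms of $\chi$. Require its first coordinate to have derivative $1$. Multiply the equations in (2) by a power of $1-t$. Multiply (3)–(6) by a large even power of $t(1-t)\chi_S$, where $\chi_S=(1-t)^2S$. The resulting relations are rational polynomial in $\chi$ and affine in $\dot\chi$.

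Once (2) holds, the multipliers are positive a.e. Every Lipschitz solution $\chi$ of the new relations therefore gives a solution of (2)–(6). Here the relations without derivatives hold everywhere on the slots, by continuity. The values of $\chi$ at the slot ends are also fixed by continuity. So no new solutions appear.

Lemma 3 gives a problem whose feasible controls correspond bijectively to the labels. Take as running cost six times the coordinate $t(1-t)\gamma$. Then (R1) holds. The state at $t=\frac12$ gives $a(\xi)$ and hence $\xi$, which proves (R2).

*Step 4: oscillation.* Let $\eta=1/s_n(\xi)>0$ and $\psi=w^kQ$. One component of the control is $\dot\psi/L$. By (7), on $I_n$,

$$|\psi|\le\eta,\qquad \dot\psi=w^k\cos\frac{t-t_n}\eta+O(\eta).$$

Integration by parts gives $\int_{I_n}\dot\psi^2=m_n/2+O(\eta)$, where $m_n=\int_{I_n}w^{2k}>0$. The constants do not depend on $n$ or on the label.

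Let $g$ be a step function with $N$ pieces, and let $g_*$ be its corresponding component. Then $|\int_{I_n}\dot\psi g_*|\le2N\eta$. Writing $\dot\psi^2=L\dot\psi(\dot\psi/L-g_*)+L\dot\psi g_*$, we obtain

$$m_n/2\le L^2\|u-g\|_{L^1}+M_1N\eta$$

for a fixed integer $M_1$. Thus (R3) holds for any computable sequence of rationals with $0<\mu_n\le m_n/(4L^2+4M_1)$. $\square$

## 4 Exact conditions for extractability

**Theorem 3.** *Let $X$ be an oracle.*

1. *$X$ computes an optimal control of every feasible polynomial problem if and only if $X$ computes $\emptyset''$.*
2. *$X$ computes a feasible control of every feasible polynomial problem if and only if $X$ computes $\emptyset'$.*
3. *$X$ computes an optimal trajectory of every feasible polynomial problem if and only if $X$ is PA over $\emptyset'$. For feasible trajectories, the condition is that $X$ is PA.*
4. *The optimal values of feasible polynomial problems are exactly the left-c.e. reals.*

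*All statements remain true for problems with one input. Each necessity statement in 1–3 is witnessed by one fixed problem. In 1 and 2, this problem can alternatively be chosen with several inputs and exactly one optimal, respectively feasible, control.*

**Proof:**

*Sufficiency.* By Lemma 1, the primitives of feasible controls form a non-empty effective subset of $\mathcal K$, and the cost $J$ is computable. By Fact 1, the optimal value $J^*$ is left-c.e., and therefore computable from $\emptyset'$. The optimal primitives are the feasible ones with $J\le J^*$, so they form a non-empty $\emptyset'$-effective set.

Fact 1(2) and Lemma 1 give sufficiency in statement 3. By Fact 1(3), some feasible primitive is computable from an oracle whose jump is computed by $\emptyset'$. Likewise, some optimal primitive is computable from an oracle whose jump is computed by $\emptyset''$. The last claim of Lemma 1 gives sufficiency in statements 1 and 2.

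*Necessity.* We specify programs and realize them by either part of Theorem 2.

Suppose that $X$ computes a feasible control with the label $(\xi,\gamma)$. By Lemma 1 and (R2), it computes $\xi$. Given $n$, it produces a step function within $\mu_n$ of the control, say with $N$ pieces. By (R3), event $n$ is announced by step $N/\mu_n$ or never. Consequently,

$$X\text{ computes }\{n:s_n(\xi)<\infty\}. \tag{8}$$

For statement 2, let $\bar\gamma=0$. The machine reads its oracle and stops if it sees a $1$. In parallel it enumerates $\emptyset'$ and announces each element as an event. There is exactly one label. By (8), every oracle that computes a feasible control computes $\emptyset'$.

For statement 1, let $\bar\gamma=1$. The machine performs three tasks in parallel:

- it enumerates $\emptyset'$ and stops if it finds $i\in\emptyset'$ with $\xi_i=0$;
- it announces the bounds $\sum_{i\le j}2^{-i-1}\xi_i$ for $j=0,1,\dots$;
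- it announces event $n$ when it finds that $\varphi_n^\xi(n)$ halts.

The labels are the pairs with $\xi\supset\emptyset'$ and $\sum_i2^{-i-1}\xi_i\le\gamma\le1$. Exactly one of them minimizes $\gamma$, and it has $\xi=\emptyset'$. By (R1), every optimal control has this label. Its set of events is $\emptyset''$, and (8) applies.

In both cases, Theorem 2(1) makes the control in question unique.

For feasible trajectories, let the machine stop when it finds $e$ with $\xi_e=\varphi_e^\emptyset(e)$. Labels exist, and by (R2) every oracle that computes a feasible trajectory is PA.

For optimal trajectories, split the oracle into two sequences $\xi,\zeta$. Perform the first two tasks above on $\xi$, and also stop upon finding $e$ with $\zeta_e=\varphi_e^\xi(e)$. For every $\xi$, some $\zeta$ avoids this last condition. Hence all optimal labels have $\xi=\emptyset'$. By (R2), every oracle that computes an optimal trajectory is PA over $\emptyset'$.

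Finally, let $\rho\in[0,1]$ be left-c.e. Take $\bar\gamma=1$ and a machine that never stops and announces bounds increasing to $\rho$. The optimal value is $\rho$. Adding an integer to $\ell$ gives every left-c.e. real. $\square$

The obstruction is already present in the size of the approximations. Let $N_u(i)$ be the least number of pieces of a step function within $2^{-i}$ of $u$ in $L^1$.

**Corollary 1.** *There is a feasible single-input polynomial problem such that, for every optimal control $u$, the function $N_u$ has no upper bound computable from $\emptyset'$. There is another such that, for every feasible control $u$, the function $N_u$ has no computable upper bound.*

**Proof:** Take the problems used for statements 1 and 2. The derivation of (8) needs only $\xi$ and an upper bound on $N_u$. The stated bounds would therefore make $\emptyset''$ computable from $\emptyset'$, or $\emptyset'$ computable, respectively. $\square$

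## 5 Applications

Consider first optimal control in the setting of Berge's maximum theorem, as in [1, Application 2]. Take the problem from Theorem 3(2) with a unique feasible control $u^*$. Remove the terminal condition and minimize $|x(1)-x^1|^2$ instead. This is a free-endpoint problem with rational polynomial data, and its cost is computable on the compact space $\mathcal K$.

The optimal value is $0$ and the optimizer is unique. By Fact 1(1), the optimal primitive and trajectory are computable. The dyadic averages of $u^*$ then give computable step controls that are optimal to any prescribed tolerance. Nevertheless, $u^*$ is not extractable. Thus the single-valued SVF $t\mapsto\{u^*(t)\}$ has no extractable selector. No weakening of the representability hypothesis can give an extraction theorem that covers all free-endpoint problems with polynomial data, even those with unique optimizers.

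Next, consider viability on a finite horizon, cf. [1, Application 1]. The analysis of (2)–(6) did not use the terminal value of $\chi$. In the same example, $u^*$ is therefore the only control that keeps system (1) in the hyperplane $z=0$ during $[0,1]$. Whichever selector of the regulation map is used, a viable closed-loop trajectory from $x^0$ has a non-extractable input signal.

Finally, moment relaxations provide lower bounds that converge to the optimal value of polynomial control problems under compactness and convexity assumptions [20]. Theorem 3(4) shows that one-sided convergence is the most that can be guaranteed for (P). There is a single-input problem with the value $\sum_{i\in\emptyset'}2^{-i-1}$. For it, no algorithm produces valid upper bounds converging to the value.

## 6 Conclusion

We determined the computational content of Filippov's existence theorem for polynomial problems with rational data. Feasible controls require exactly one Turing jump, and optimal controls require exactly two. Neither uniqueness nor a restriction to one input lowers these requirements. We do not claim that the two restrictions can be imposed together. The examples are high-dimensional and degenerate, and the results say nothing about generic systems. Any positive extraction theorem must, however, use structure beyond algebraic data, compactness and uniqueness.

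## References

[1] P. Osinenko, S. Streif, On constructive extractability of measurable selectors of set-valued maps, *IEEE Trans. Automat. Control*, doi:10.1109/TAC.2020.3025303; arXiv:2403.05858.

[2] P. Osinenko, Some essential constructive foundations for systems and control, arXiv:2606.08803.

[3] A. F. Filippov, On certain questions in the theory of optimal control, *J. SIAM Control* 1 (1962).

[4] H. J. Sussmann, A weak regularity theorem for real analytic optimal control problems, *Rev. Mat. Iberoam.* 2 (1986).

[5] E. Specker, Der Satz vom Maximum in der rekursiven Analysis, in *Constructivity in Mathematics*, North-Holland, 1959.

[6] J. Myhill, A recursive function, defined on a compact interval and having a continuous derivative that is not recursive, *Michigan Math. J.* 18 (1971).

[7] M. B. Pour-El, I. Richards, A computable ordinary differential equation which possesses no computable solution, *Ann. Math. Logic* 17 (1979).

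[8] O. Bournez, A. Núñez, Relating the computational and logical difficulty of solving ODEs: from polynomial to discontinuous right-hand sides, arXiv:2605.07128.

[9] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

[10] I. O. Shevchenko, J. Liu, X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.

[11] E. Asarin, O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy, *J. Comput. System Sci.* 57 (1998).

[12] D. Richardson, Some undecidable problems involving elementary functions of a real variable, *J. Symbolic Logic* 33 (1968).

[13] Yu. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[14] M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoret. Comput. Sci.* 138 (1995).

[15] L. A. Rubel, A universal differential equation, *Bull. Amer. Math. Soc.* 4 (1981).

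[16] R. J. Duffin, Rubel's universal differential equation, *Proc. Natl. Acad. Sci. USA* 78 (1981).

[17] K. Weihrauch, *Computable Analysis*, Springer, 2000.

[18] C. G. Jockusch, R. I. Soare, $\Pi^0_1$ classes and degrees of theories, *Trans. Amer. Math. Soc.* 173 (1972).

[19] R. I. Soare, *Turing Computability*, Springer, 2016.

[20] J. B. Lasserre, D. Henrion, C. Prieur, E. Trélat, Nonlinear optimal control via occupation measures and LMI-relaxations, *SIAM J. Control Optim.* 47 (2008).

[21] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

## Appendix

**Proof of Theorem 2, part 2:** The single input will write successive configurations of a machine into three memory banks, one coordinate at a time.

*Step 1: a register machine.* Simulate the program by a deterministic counter machine [21], with the following additions.

- The initial configuration $Y_0$ is rational, and the first transition is idle. Two real registers $a,\gamma$ are zero in $Y_0$ and $Y_1$. The transition to $Y_2$ gives them arbitrary values in $[0,1]\times[0,\bar\gamma]$. Afterwards, $\gamma$ is constant.
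- The oracle bits are all read in turn and stored. A read replaces $a\in[0,\frac13]$ by $3a$, or $a\in[\frac23,1]$ by $3a-2$. For other values there is no successor.
- A bound $q_1/q_2$ is passed only if $q_2\gamma\ge q_1$. A stopped machine has no successor.
- When event $n$ occurs at step $s$ of the program, the machine computes $N=84s$ and $2^nN$. It then counts down through $N$ consecutive configurations, in which a register $\theta$ equals $2^{-n}/N$. In all other configurations, $\theta=0$.
- The configuration $Y_j$ contains the registers

$$\delta_j=(j+1)^{-2}+\theta_j,\qquad \lambda_j=(-1)^j\kappa\,\delta_j^5,$$

where $\kappa\in(0,1)$ is a small rational chosen below.

Infinite runs exist exactly for the choices $(a(\xi),\gamma)$ where $(\xi,\gamma)$ is a label. Each event occurs at most once, so $\sum_j\delta_j\le4$. The value $\lambda_{j+1}$ is determined by $Y_j$.

Write a zero test as "$c=0$ or $c\ge1$". The transition relation is then a finite union of sets defined by rational polynomial equations and non-strict inequalities. Replace each inequality $q\ge0$ by $q=\sigma^2$, where $\sigma$ is an extra register of the successor. Taking sums of squares and products gives one polynomial equation. Along every run, the registers can be chosen polynomially bounded in $j$, uniformly over labels.

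A *bank* is a vector $B=(r,b,rY)$, and $r$ is its *scale*. After clearing denominators and summing squares, we obtain a rational polynomial $E(B,\tilde B)\ge0$ with two properties:

- $E=0$ always implies $\tilde r=r/2$;
- for $r>0$, we have $E=0$ exactly when $\tilde r=r/2$, $\tilde b=-\tilde r^4$, and $\tilde Y$ is a successor of $Y$.

*Step 2: pulses.* Take the chain of integrators $y^{(5)}=u$ and write $v=\dot y$. Define

$$\mathcal A_k=k^2v^2v'''-3k(k-1)vv'v''+(k-1)(2k-1)(v')^3 .$$

This is a polynomial in the state. Where $v>0$, it is a positive multiple of $(v^{1/k})'''$.

A *pulse* of type $l\ge0$, duration $\Delta$ and strength $\sigma\in[-1,1]$ is the motion

$$v(t_0+\Delta s)=\sigma c_l\Delta^4\big(s(1-s)\big)^{l+5},\qquad s\in[0,1],$$

where $c_l>0$ is small enough that $|u|\le1$. It starts and ends with $v=v'=v''=v'''=0$. It moves $y$ by at most $\Delta^5$, and the displacement is a positive constant times $\sigma\Delta^5$.

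On a non-zero pulse of type $l$, the polynomial $\mathcal A_k$ vanishes identically if and only if $k=l+5$. Fix sufficiently many types $0,\dots,l_*$, and put

$$h_l=\Lambda\prod_{0\le i\le l_*,\ i\ne l}\mathcal A_{i+5}^2,\qquad l=1,\dots,l_*,$$

with a large integer $\Lambda$. Then $h_l\ge0$ vanishes on pulses of all other types. By homogeneity, its integral over a pulse of type $l$ and strength $1$ is $\Lambda c_l'\Delta^q$, for fixed $c_l',q>0$.

*Step 3: the system.* Add three banks $B_i$, indexed modulo $3$. In bank $i$, let

$$\dot r=-h,\qquad \dot b=h\cdot\hat r^2(\hat\lambda y-\hat\lambda^2),\qquad \frac{d}{dt}(rY)_\alpha=h_+-h_- . \tag{9}$$

Each occurrence of $h,h_+,h_-$, for each bank and coordinate $\alpha$, stands for a different $h_l$. Hats refer to bank $i-1$. The factor in the second equation is a polynomial in $y$ and the coordinates $\hat r$, $\hat r\hat\lambda$. Finally, add

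$$\dot z=\sum_i|\dot B_i|^2E(B_{i-2},B_{i-1}), \tag{10}$$

where $\dot B_i$ denotes the right-hand side of (9). This system is polynomial, triangular and affine in its single input.

Initially, the chain and $z$ are zero, and

$$B_0=(1,-1,Y_0),\qquad B_1=\big(\tfrac12,-\tfrac1{16},\tfrac12Y_1\big),\qquad B_2=(2,-16,0).$$

The terminal state is the origin.

*Step 4: a feasible control gives a run.* The scales are non-increasing and end at zero. By (10), bank $i$ can move only when $E(B_{i-2},B_{i-1})=0$.

We construct times $0=T_1<T_2<\dots$ such that, at $T_j$, banks $j-2,j-1,j$ have scales $2^{2-j},2^{1-j},2^{-j}$. Given $T_{j-1}$, let $T_j$ be the first time at which bank $j$ has scale $2^{-j}$. Let $F_j$ be the open interval, ending at $T_j$, on which its scale lies strictly between $2^{-j}$ and $2^{3-j}$.

Bank $j-2$ can move only if the scale of bank $j$ is half that of bank $j-1$, and hence at most $2^{-j}$. It is therefore constant on $[T_{j-1},T_j]$. Call its value $V_{j-2}$.

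During this interval, bank $j-1$ can move only if bank $j$ has scale $2^{3-j}$. So it is constant on $F_j$, and equal to its value $V_{j-1}$ at $T_j$. Bank $j$ does move in $F_j$, whence $E(V_{j-2},V_{j-1})=0$. In particular, $V_{j-1}$ has scale $2^{1-j}$, which completes the induction.

It follows that $V_j=(2^{-j},-16^{-j},2^{-j}Y_j)$ for an infinite run $(Y_j)$. Assign the label of this run to the control. The state at any rational time in $[T_3,T_4]$ gives $Y_2$, and hence $a(\xi)$. This proves (R2).

As running cost, take $\frac{24}7\sum_i(-\dot r_i)(r\gamma)_{i-1}$, where the subscripts denote banks. It is a polynomial in the state. The scales decrease only on the intervals $F_j$, so the cost equals

$$\frac{24}{7}\sum_{j\ge3}(2^{3-j}-2^{-j})\,2^{1-j}\gamma=\gamma .$$

This proves (R1).

*Step 5: oscillation.* For $j\ge3$, bank $j$ holds $V_{j-3}$ at $T_{j-1}$ and $V_j$ at $T_{j+1}$. Thus its coordinate $b$ has a positive derivative at some $t_j\in(T_{j-1},T_{j+1})$.

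If $t_j\ge T_j$, bank $j-1$ holds $V_{j-1}$ at that time. Otherwise, by (10), it holds a successor of $V_{j-2}$. In both cases $\hat\lambda=\lambda_{j-1}$, and (9) gives

$$\lambda_{j-1}\,y(t_j)>\lambda_{j-1}^2 .$$

Let $s=s_n(\xi)<\infty$ and $\varepsilon=\kappa\big(2^{-n}/(84s)\big)^5$. Take every third index of the countdown for event $n$. This gives $28s$ increasing times at which $y$ alternates in sign and $|y|>\varepsilon$. Group them into $4s$ disjoint intervals, each containing seven of these times.

Suppose a step function $g$ has at most $s$ pieces. At least $2s$ of the intervals have length at most $1/s$ and contain no breakpoint of $g$. On such an interval $I$, Taylor's formula shows that $y$ differs from a polynomial of degree at most five by at most $s^{-4}\|u-g\|_{L^1(I)}$. Such a polynomial cannot alternate in sign at seven points. Therefore $\|u-g\|_{L^1(I)}\ge\varepsilon s^4$, and

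$$\|u-g\|_{L^1}\ge2\varepsilon s^5=2\kappa(2^{-n}/84)^5 .$$

This proves (R3) with $\mu_n=\kappa(2^{-n}/84)^5$.

*Step 6: every label occurs.* Fix a label and a polynomially bounded run for it, and define $V_j$ as above. For $j=2,3,\dots$, do the following:

1. Bring $y$ to $2\lambda_{j-1}$ by a pulse of type $0$ and strength $\pm1$.
2. Change bank $j$ to $V_j$, using one pulse of duration $\kappa'j^{-2}$ for each coordinate.

Choose $\kappa'>0$, depending on $\kappa$, so small that the pulses in operation 2 have total duration at most $\frac12$ over all $j$, and move $y$ by at most $\kappa j^{-10}/2\le|\lambda_{j-1}|/2$ in step $j$. The pulse in operation 1 then lasts at most $M\kappa^{1/5}(\delta_{j-2}+\delta_{j-1})$, with an absolute constant $M$. For small $\kappa$, these durations also sum to at most $\frac12$.

During operation 2, the factor multiplying $h$ in the equation for $b$ is at least $4^{-j}\lambda_{j-1}^2$, while $b$ must increase by $O(16^{-j})$. Every other coordinate must change by at most $2^{-j}$ times a polynomial in $j$. So all the required integrals of the $h_l$ decay exponentially, uniformly over labels.

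A pulse of full strength supplies $\Lambda c_l'(\kappa'j^{-2})^q$. For large $\Lambda$, this suffices for every $j$. By continuity in the strength, each required change can be made exactly.

In step $j$ only bank $j$ moves, and the other two hold $V_{j-2}$ and $V_{j-1}$. Hence $z\equiv0$. The steps accumulate at a time $T\le1$, where the whole state tends to zero. Setting $u=0$ on $[T,1]$ gives a feasible control with the chosen label. $\square$
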